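# The Energy–Communication Trade-Off for Collision Avoidance among Noisy Double Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much control energy run-time communication can save in stochastic collision avoidance. We consider $N$ identical continuous-time double integrators of diameter $s$ in dimension $q\ge2$. They have independent noise and unbounded controls, are held by a second-moment constraint at a density $n$ with $ns^q\le2^{-q}$, and learn about one another only through messages. We find the least long-run control power for every budget on the message rate $R$ and on the collision rate. The bounds match up to constants that depend only on $q$, apart from a power of $\log(1/ns^q)$ in the term that describes centralized control. Policies that send no messages, as in distributed covariance steering, are order-optimal below an explicit message rate. Above it, the power needed for collision-free operation falls as $R^{-(3q-1)}$, that is, as $R^{-5}$ in 2D and $R^{-8}$ in 3D, until it approaches the centralized level. The lower bound allows nonlinear policies and event-triggered messages of unlimited size. The policy that attains the power law has no collisions almost surely.

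## I. Introduction

Noisy agents can avoid one another in two ways. They can agree in advance on separated distributions and spend control energy to stay in them, or they can move more freely and exchange messages when a conflict approaches. The distributed covariance steering (DCS) methods of Saravanos, Balci, Abdul, Bakolas and Theodorou [1] take the first route. Their agents negotiate during planning, and afterwards each one feeds back only its own disturbances. The simulations in [1] show that sharing more information during planning lowers the cost.

This leaves open a question about the architecture itself. How much is lost by remaining silent during execution, and how many messages does it take to recover the loss? An answer needs lower bounds over all nonlinear policies and all signaling schemes, together with matching policies whose performance does not degrade with the team size.

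We answer this question for a continuous-time, long-run counterpart of the problem in [1], with double integrators and no obstacles. Let $\sigma$ be the noise level, $D$ the size of the workspace, $a$ the typical spacing between agents and $\lambda$ their mean free path. For a length $x$, put $\omega_x=(\sigma/x)^{2/3}$. This is the reciprocal of the time in which noise displaces an agent by $x$. Suppose that the diameter of the agents is at most $a/2$, and allow $R$ messages and $\epsilon$ collisions per agent per unit time. Then the optimal power per agent has order

$$
\sigma^2\Big[\omega_D+\min\Big\{\omega_a,\ \frac{\omega_\lambda^3}{\epsilon^2},\ \omega_\lambda+\frac{\omega_a^{3q}}{R^{3q-1}}\Big\}\Big],
\tag{1}
$$

except that in the upper bound the summand $\omega_\lambda$ carries a polylogarithmic factor.

The exponent has a simple interpretation. With $\sigma=1$, power $1/M$ lets relative speeds grow to $\sqrt M$. An agent that speaks once in time $\tau$ is known only to within $\tau^{3/2}$. Other agents pass through this uncertain region at rate $n\tau^{3(q-1)/2}\sqrt M$, and each passage calls for a message. Balancing this rate against $1/\tau$ gives $R^{3q-1}\approx n^2M$.

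### A. Related Work

**Covariance Steering for Multi-Agent Systems.** Covariance control has both stationary and finite-horizon formulations [2], [3]. The distributed methods [1], [4] optimize over affine policies that use each agent's own information. They do not compare this class with policies that react to other agents.

**Control under Communication Constraints.** Data-rate theorems and rate–cost trade-offs [5]–[7], as well as event-triggered sampling [8], concern the link between a plant and its controller. Here every agent observes itself perfectly, and only safety creates a need to communicate. For robot teams, [9] studies the communication complexity of coordination, and [10] bounds the transfer time of conflict-free routing without communication. Closest in spirit is [11], where moving entities are queried to limit the overlap of their uncertainty regions. That work has no control input. To our knowledge, neither a matching energy–communication trade-off for collision avoidance nor the exponent $3q-1$ has appeared before.

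**Dilute Interacting Particles.** The advantage of correlated motion over individual confinement is familiar from the dilute Bose gas [12]. Related limits for repelling diffusions, ergodic control and sparse moving particles are studied in [13]–[15]. These models have no communication budget.

### B. Contributions

For the model of Section II, the contributions are as follows.

1. We prove that (1) is a **lower bound**, up to a constant, for all policies, all team sizes and all budgets $R$ and $\epsilon$.
2. We construct a **collision-free multiscale policy** that attains the $R^{-(3q-1)}$ law. Together with two silent policies, it gives the upper bound.
3. We determine the **price of silence**. For collision-free operation with $D\ge\lambda$, the best silent policy is more expensive than the centralized optimum by a factor of order $\phi^{-2(q-1)/(3q)}$, up to logarithms, where $\phi=ns^q$.
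4. We show that for $R\le\omega_a$ and $\epsilon>0$, **affine own-state feedback** is optimal up to the cube root of a logarithm.

**Paper Organization.** Section II states the problem. Sections III and IV construct policies without and with communication. Section V proves the lower bound and the main theorem, and Section VI concludes.

**Notation.** The Euclidean norm is $|\cdot|$. The positive constants $c$ and $C$ depend only on $q$ and may change between occurrences. We set $1/0=\infty$ and $1/\infty=0$. A *line* is an affine function of time. Two paths *come within $h$* on an interval if their distance is at most $h$ at some common time in it.

## II. Problem Statement

### A. Dynamics and Run-Time Communication

Each agent $i\in\{1,\dots,N\}$ moves in $\mathbb R^q$, $q\ge2$, according to

$$
dp^i=v^i\,dt,\qquad dv^i=u^i\,dt+\sigma\,dw^i,
\tag{2}
$$

where the $w^i$ are independent standard Brownian motions. The agents share a random seed that is independent of the noise, and the designer chooses the initial states as functions of this seed. All planning is free. We write $\mathcal F_t$ for the $\sigma$-field generated by the seed and all noise up to time $t$.

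**Assumption 1** *(Information Structure):* Messages are sent at the ticks of a clock whose period the designer chooses. Each tick has a fixed finite number of instantaneous rounds. In each round, every agent either stays silent or broadcasts a message of arbitrary content. This decision, and the control $u^i(t)$, are measurable causal functions of the seed, the earlier messages and the agent's own noise.

A policy is *silent* if it sends no messages. Own-disturbance feedback, as used in [1], is silent. A *centralized* policy is exempt from Assumption 1 and may use any $\mathcal F_t$-progressive controls.

### B. Cost and Constraints

The cost is the control power per agent,

$$
J=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_i\int_0^T\tfrac12|u^i|^2\,dt .
$$

The agents are confined by the second-moment constraint

$$
\frac1N\sum_i\mathbb E|p^i(t)|^2\le qD^2,\qquad t\ge0 .
\tag{3}
$$

A *collision* of agents $i$ and $j$ is a maximal time interval on which $|p^i-p^j|<s$. The collision rate $\mathsf C$ is the upper limit, as $T\to\infty$, of the expected number of collisions that begin in $[0,T]$, divided by $NT$. The message rate $\mathsf R$ is defined in the same way from the number of broadcasts. We put

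$$
n=\frac N{D^q},\qquad a=n^{-1/q},\qquad \lambda=\frac1{ns^{q-1}},\qquad \phi=ns^q .
$$

**Assumption 2** *(Room to Move):* $0<\phi\le2^{-q}$, that is, $0<s\le a/2$.

### C. Problem Formulation

**Problem 1** *(Communication-Constrained Steering):* Given $R\ge0$ and $\epsilon\ge0$, find the infimum $J^*(R,\epsilon)$ of $J$ over policies that satisfy Assumption 1, (3), $\mathsf R\le R$ and $\mathsf C\le\epsilon$. For $R=\infty$, the infimum is taken over centralized policies.

**Remark 1** *(Scaling):* Dividing $p,v,u$ by $\sigma$ reduces the problem to $\sigma=1$, which we assume from now on, except in the statements of Section V-C. The dynamics and the energy $\int|u|^2dt$ are then invariant when lengths are multiplied by $x$ and times by $x^{2/3}$.

## III. Steering without Run-Time Communication

This section gives two silent policies. They account for the first two entries of the minimum in (1).

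### A. Hard Confinement

We begin with a tracking controller based on the Brownian taboo process [16].

**Lemma 1** *(Tracking with Bounded Error):* There is a process $\xi$, depending causally on a Brownian motion $w$ and the seed, with $d\dot\xi=\alpha\,dt+dw$. Its coordinates satisfy $|\xi_l|<\pi/2$ and $|\dot\xi_l|<\pi$ at all times, and

$$
\mathbb E\exp\Big(\frac1{16}\int_t^{t+1}|\alpha|^2\Big)\le C,\qquad t\ge0 .
\tag{4}
$$

*Proof:* We treat the coordinates independently. Let $d\eta=-\tan\eta\,dt+dw$ on $(-\pi/2,\pi/2)$, started from its invariant density $\frac2\pi\cos^2\eta$. For $V=-\log\cos\eta\ge0$, Itô's formula gives

$$
dV=\tfrac12(1-\tan^2\eta)\,dt+\tan\eta\,dw .
$$

The drift is bounded above, so $\eta$ never reaches the boundary. Put $S=\int_0^1\tan^2\eta\,dt$ and $X=\int_0^1\tan\eta\,dw$. Then $X\ge S/2-1/2-V(0)$. Since $\mathbb E[e^{X/2-S/8}\mid\eta(0)]\le1$, we obtain

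$$
\mathbb Ee^{S/8}\le e^{1/4}\,\mathbb E(\cos\eta(0))^{-1/2}<\infty .
$$

Define $\xi$ by $\dot\xi=\eta-\xi$ and $\xi(0)=0$. The bounds on $\xi$ and $\dot\xi$ follow, and $\alpha=-\tan\eta-\dot\xi$. Stationarity of $\eta$ gives (4). ∎

Let $g_i$ be any causal reference with locally square-integrable acceleration. With matching initial conditions,

$$
u^i=\ddot g_i+\alpha_i\quad\text{yields}\quad p^i=g_i+\xi_i .
\tag{5}
$$

Choose distinct sites $\bar p_i\in[-D/2,D/2]^q$ on a cubic lattice of spacing $a$. This is possible because $D/a=N^{1/q}$.

**Proposition 1** *(Individual Cells):* Some silent policy satisfies (3), has no collisions, and has $J\le C\omega_a$.

*Proof:* Rescale Lemma 1 so that each coordinate of the error stays below $a/4$, and take $g_i=\bar p_i$. The agents remain in $[-D,D]^q$ and stay more than $a/2\ge s$ apart. By (4) and Remark 1, the power is at most $Ca^{-2/3}$. ∎

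### B. Affine Feedback

**Proposition 2** *(Stationary Covariance Steering):* Let $0<M\le D^{2/3}$. The feedback $u^i=-(p^i-\bar p_i)/M^2-v^i/M$, started in its stationary law, satisfies (3) and

$$
J\le\frac CM,\qquad \mathsf C\le C\,\frac{\sqrt M}{\lambda}\exp\Big(-\frac{a^2}{16M^3}\Big).
\tag{6}
$$

*Proof:* In the stationary law, $p^i\sim\mathcal N(\bar p_i,M^3I/2)$ and $v^i\sim\mathcal N(0,MI/2)$ are independent. This gives (3) and the bound on $J$.

Let $z=p^i-p^j$. The number of collisions of this pair that begin in $(0,T)$ is at most

$$
\liminf_{\delta\downarrow0}\frac1\delta\int_0^T|\dot z|\,\mathbf 1\{s-\delta<|z|<s\}\,dt .
$$

Let $f_{ij}$ be the density of $z$. Fatou's lemma gives $\mathsf C\le Cs^{q-1}\sqrt M\,\max_i\sup_{|z|\le s}\sum_{j\ne i}f_{ij}(z)$. Put $b=a^2/M^3$. Since $s\le a/2$, the last sum is at most

$$
Cn\,b^{q/2}\sum_{m\in\mathbb Z^q\setminus\{0\}}e^{-b|m|^2/8}\le Cn\,e^{-b/16}. \qquad ∎
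$$

## IV. Steering with Multiscale Communication

This section constructs the policy behind the third entry of the minimum in (1). Agents move almost freely, report more precisely as they approach one another, and cancel their noise only during a conflict. Throughout the section, $M$ exceeds a sufficiently large constant and

$$
s\le1,\qquad D\ge\ell:=M^{3/2},\qquad n=M^{-3/2}(\log M)^{-2q-2}.
\tag{7}
$$

Section V-C reduces the general case to this one. We set

$$
L=\log^2M,\quad A=3L,\quad K=3q+12,\quad d=1+\pi\sqrt q,\quad \tau=(n^2M)^{-1/(3q-1)} .
$$

### A. Problem Transformation

Every agent runs the tracker of Lemma 1 and applies (5). It therefore suffices to construct references that remain at least $d$ apart.

**Teams.** The cube $[-D,D]^q$ contains at least $(D/\ell)^q$ non-overlapping cubes of side $\ell$. Assign a team of at most $2n\ell^q$ agents to each. The teams operate separately, so we describe one, with its cube centered at the origin.

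**Nominal motion.** On $(-\frac14,\frac14)^q$, let $U(y)=\sum_l(1-16y_l^2)^{-1}$, and consider

$$
d\dot Y=-(\nabla U(Y)+\dot Y)\,dt+dw,\qquad H=U(Y)+\tfrac12|\dot Y|^2 .
$$

By Itô's formula, $e^{H-qt/2}$ is a nonnegative local supermartingale. Hence $Y$ never reaches the boundary. In the invariant law, whose density is proportional to $e^{-2H}$, the maximal inequality gives $\mathbb P[\sup_{[0,1]}H\ge L]\le Ce^{-L}$. The drift has norm at most $CH^2$.

Let $Y_i$ be this process with lengths multiplied by $\ell$ and times by $M$, driven by $w^i$. Write $d\dot Y_i=F_i\,dt+dw^i$. In the stationary law, $Y_i(t)$ has density at most $C\ell^{-q}$ and is independent of $\dot Y_i(t)\sim\mathcal N(0,MI/2)$. Moreover, $\mathbb E|F_i|^2\le C/M$.

**Episodes.** Time is divided into episodes of length $T_e=\lceil M^4\rceil$, and we reset the clock in each. For every episode, the seed supplies one independent stationary initial state per agent. These states are assigned before the episode begins, and we label the agents by the states they receive. Future noise is independent of the assignment, so the $Y_i$ are independent and stationary. They are defined throughout the episode, whether or not the agents follow them.

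Let $\zeta_i$ be the first time in the episode at which the unscaled energy $H$ of agent $i$ is at least $L$, or $w^i$ has moved by $L$ within two time units. Put $y_i=Y_i-\xi_i$ until $\zeta_i$, and continue $y_i$ with constant velocity afterwards. Before $\zeta_i$ we have $|F_i|\le1$ and $|\dot Y_i|\le\sqrt{2ML}$. Also, following the reference $y_i$ requires only $u^i=F_i$.

For an integer $k$, define the tangent line $\Gamma_{i,k}(t)=Y_i(k)+(t-k)\dot Y_i(k)$. If $k<\zeta_i$, then

$$
|y_i-\Gamma_{i,k}|\le A,\qquad|\dot y_i-\dot\Gamma_{i,k}|\le A\qquad\text{on }[k,k+2].
\tag{8}
$$

The same bounds hold for $Y_i$ until $\zeta_i$.

**Conflict graphs.** The graph $\mathcal G_k$ joins two agents if their tangent lines at time $k$ come within $10A$ on $[k,k+2]$. An agent is *alerted* at $k\ge1$ if it has a neighbor in $\mathcal G_k$. All agents are alerted at $k=0$. An episode is *regular* if every $\zeta_i$ exceeds $T_e$ and every $\mathcal G_k$ has maximum degree at most $K$.

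**Lemma 2** *(Conflicts Are Rare):* An agent is alerted at a given $k\ge1$ with probability at most $CnA^{q-1}\sqrt M$. An episode is regular with probability at least $1-M^{-2}$.

*Proof:* Given the nominal state of $i$ and the nominal velocity of $j$, an edge forces $Y_j(k)$ into the $10A$-neighborhood of a segment of length $2|\dot Y_i(k)-\dot Y_j(k)|$. Given the nominal state of $i$, the edges at $i$ are independent, and their probabilities sum to at most

$$
CnA^{q-1}\big(\sqrt M+|\dot Y_i(k)|\big).
$$

This proves the first claim. If $|\dot Y_i(k)|\le\sqrt{2ML}$, the sum is at most $M^{-1/2}$, so the degree exceeds $K$ with probability at most $M^{-(K+1)/2}$. There are at most $M^{3q/2+4}$ pairs $(i,k)$, which gives a total of $M^{-5/2}$. Finally, $\mathbb P[\zeta_i\le T_e]\le CT_ee^{-L}$ decays faster than every power of $M$. ∎

### B. Method

**Detection updates.** We combine event-triggered sampling [8] with separation certificates that are refined only when they fail, as in kinetic data structures [17]. Put $\tau_r=4^r$ and $h_r=8^r$. Let $r_0$ be the least integer with $h_{r_0}\ge10A$, and let $r_1$ be the greatest integer with $\tau_{r_1}\le\tau$.

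For $r_0\le r\le r_1$, each agent privately maintains a *level-$r$ line*. It resets this line to the current tangent of $Y_i$ at every multiple of $\tau_r$, and whenever $\dot Y_i$ has changed by $2^r$ since the last reset. On $[k,k+2]$, the level-$r$ line held at time $k$ is within $h_r+2\cdot2^r\le3h_r$ of $\Gamma_{i,k}$.

At an integer time $k\ge1$, all agents are *active* at level $r_1$. The following two steps are then performed for $r=r_1,\dots,r_0$.

- Each agent active at level $r$ broadcasts its level-$r$ line, unless it has already sent that line.
- Such an agent becomes active at level $r-1$ if its line comes within $7h_r$, on $[k,k+2]$, of the line of another agent active at level $r$.

Finally, the agents active at level $r_0-1$ broadcast $\Gamma_{i,k}$. Since $10A+6h_r\le7h_r$, both ends of every edge of $\mathcal G_k$ reach this last level. Thus $\mathcal G_k$ and the tangent lines of all alerted agents become public. At $k=0$ they are known from the seed.

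**Avoidance updates.** Let $\chi(t)=3t^2-2t^3$. Set $\gamma_{i,k}=\Gamma_{i,k}+o_{i,k}$ if $i$ is alerted at $k$, and $\gamma_{i,k}=y_i$ otherwise. The reference is $g_i=\gamma_{i,0}$ on $[0,1]$. On $[k,k+1]$ with $k\ge1$, it is

$$
g_i=(1-\chi)\gamma_{i,k-1}+\chi\gamma_{i,k}+\chi(1-\chi)b_{i,k},\qquad\chi=\chi(t-k).
\tag{9}
$$

The vectors $o_{i,k}$ and $b_{i,k}$ have norm at most $A$, and $b_{i,k}=0$ unless $i$ is alerted at both $k-1$ and $k$. The reference is continuously differentiable. The vectors are selected one agent at a time, as in prioritized planning [18].

**Lemma 3** *(Safe Transitions):* There is a constant $\Delta\ge40d$, depending only on $q$, with the following property. As long as all $\zeta_i>k$ and the graphs up to $\mathcal G_k$ have degree at most $K$, the vectors can be chosen from public information so that the references are $d$-separated on $[k,k+1]$ and $\Delta$-separated at its endpoints.

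*Proof:* First choose the offsets so that $|\gamma_{i,k}-\gamma_{j,k}|\ge\Delta$ on $[k,k+2]$ for every edge of $\mathcal G_k$. Each earlier neighbor excludes the $\Delta$-neighborhood of a segment. This is a fraction at most $C(\Delta/A)^{q-1}$ of the ball of radius $A$, so a choice remains when $M$ is large.

By (8), $|\gamma_{i,k}-y_i|\le2A$ and $|g_i-y_i|\le3A$. If a pair is absent from $\mathcal G_{k-1}$ or from $\mathcal G_k$, then $|y_i-y_j|>8A$ on $[k,k+1]$, and hence $|g_i-g_j|>2A\ge\Delta$. This proves the claim at the endpoints, and the whole claim for $k=0$.

Now consider an edge of both graphs. Write

$$
g_i-g_j=z_0+\chi(1-\chi)(b_{i,k}-b_{j,k}),
$$

where $z_0$ is a public polynomial of degree at most four. Since $|\gamma_{i,k}-\gamma_{i,k-1}|\le4A$,

$$
|g_i-g_j|\ge\Delta-10A\min(\chi,1-\chi).
$$

A distance of at most $d$ therefore requires $\chi(1-\chi)\ge\Delta/(40A)$. In that case $b_{i,k}$ lies within $40Ad/\Delta$ of the curve $b_{j,k}-z_0/(\chi(1-\chi))$.

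This curve is rational of bounded degree. Its part in $[-2A,2A]^q$ consists of at most $C$ arcs on which every coordinate is monotone, so it has length at most $CA$. Each earlier neighbor thus excludes a fraction at most $C(d/\Delta)^{q-1}$ of the ball. Take $\Delta$ so large that $K$ such fractions sum to less than one. The excluded sets are closed, so all agents can make the same selection from a fixed dense sequence. ∎

**Restart updates.** The team stops at the first integer $k$ at which some agent reports $\zeta_i\le k$, the degree of $\mathcal G_k$ exceeds $K$, or $k=T_e-3$. The references are then $\Delta$-separated and have speeds at most $M$. Each brakes uniformly to rest in time $1/M$, moving by at most $1/2$. The resting points $x_i$ are broadcast at the next tick.

The lines $\gamma_{i,0}$ of the next episode are known from the seed. Each can be joined at the start of that episode by accelerating uniformly for time $1/M$ from rest at a point $x_i'$. Both families of resting points are $(\Delta-1)$-separated. Following [19], assign the new points to the agents so as to minimize the sum of squared distances. Exchanging two assignments shows that $\langle x_i-x_j,x_i'-x_j'\rangle\ge0$. Hence the motion $(1-\chi)x_i+\chi x_i'$, performed during $[T_e-2,T_e-1]$, keeps all distances at least $(\Delta-1)/\sqrt2\ge d$.

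If a stopping condition already holds at $k=0$, the team rests through that episode. The policy begins two time units before the first episode, with references at rest on a $\Delta$-separated subset of $[-\ell/4,\ell/4]^q$. The restart maneuvers contribute at most $CM^3$ to $\int|\ddot g_i|^2$ per episode.

**Proposition 3** *(Performance of the Multiscale Policy):* Under (7), this policy keeps all agents in $[-D,D]^q$, has no collisions almost surely, and satisfies

$$
J\le C/M,\qquad\mathsf R\le C(n^2M)^{1/(3q-1)}.
$$

*Proof: Safety.* Within a team, the references are always $d$-separated, so $|p^i-p^j|\ge d-\pi\sqrt q=1$. Every agent stays within $2M$ of $[-\ell/4,\ell/4]^q$. Since $\ell=M^{3/2}$, it stays well inside the cube of its team.

*Power.* Suppose that the episode is regular, $2\le k<T_e-3$, and $i$ is alerted at neither $k-1$ nor $k$. Then $u^i=F_i$ on $[k,k+1]$. On any other unit interval, (5), (8) and (9) bound the energy by $C(A^2+Z)$, where $Z=\int_k^{k+1}|\alpha_i|^2$, apart from the restart maneuvers. By (4), $\mathbb E[Z\mathbf 1\{Z>A^2\}]\le Ce^{-cA^2}$ on average over the agents. Lemma 2 gives

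$$
J\le\frac CM+CA^2\Big(nA^{q-1}\sqrt M+M^{-2}+\frac1{T_e}\Big)+Ce^{-cA^2}+\frac{CM^3}{T_e}\le\frac CM ,
$$

where the last step uses the value of $n$ in (7).

*Messages.* Let $\nu$ be the number of level-$r$ lines that agent $i$ creates in one period $I$ of length $\tau_r$. Every unscheduled reset ends an interval on which either $\int|F_i|\ge2^{r-1}$ or $w^i$ moves by $2^{r-1}$. The number of intervals of the first kind is at most $2^{1-r}\int_I|F_i|$, which has second moment at most $C\tau_r/M\le C$. Each interval of the second kind contains one of the successive times at which $w^i$ has moved by $2^{r-3}$. By Brownian scaling, their number also has bounded second moment. Hence $\mathbb E\nu^2\le C$, and level $r_1$ contributes at most $C/\tau$ to $\mathsf R$.

If a continuously differentiable path $z$ has $|z|\le h$ somewhere on an interval $I'$, then either $|z|\le2h$ at its start or $\int_{I'}|\dot z|\mathbf 1\{|z|\le2h\}\ge h$. Given $Y_i$, the expected number of other nominal paths that come within $h$ of it on $I'$ is therefore at most

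$$
Cnh^q+Cnh^{q-1}\int_{I'}\big(\sqrt M+|\dot Y_i|\big)\,dt .
\tag{10}
$$

In a regular episode, an agent that is active at level $r<r_1$ during $I$ has a tangent line that comes within $13h_{r+1}$ of another. By (8), its nominal path comes within $14h_{r+1}$ of another on $I'=I+[0,2]$. Combine (10) with the Cauchy–Schwarz inequality and $h_r\le\tau_r\sqrt M$. Level $r$ then contributes at most $Cnh_r^{q-1}\sqrt M$ to the message rate. Applying (10) on intervals of length two bounds the rate of the final broadcasts by $Cnh_{r_0}^{q-1}\sqrt M$. These terms grow geometrically in $r$, and their sum is at most

$$
Cn\tau^{3(q-1)/2}\sqrt M=C/\tau .
$$

Irregular episodes and restarts add at most $CM^{-2}\log M\le C/\tau$. ∎

**Remark 2** *(Decentralized Structure):* A message contains one line with its level, one point, or an alarm. It needs to reach only the sender's team, whose size is bounded independently of $N$.

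## V. Optimality Analysis

This section proves the lower bound. Uncontrolled agents have many disjoint close encounters, and a cheap policy cannot remove most of them. If both agents in such an encounter are silent and use little energy, they may collide.

### A. Windows, Slots and Encounter Graphs

Fix a feasible policy with $J<\infty$. For $M>0$, put $\ell=M^{3/2}$ and divide time into *windows* of length $M$. For $\tau\le M/2$, place $\lfloor M/(2\tau)\rfloor\ge M/(4\tau)$ consecutive *slots* of length $\tau$ in the second half of each window. We use two choices of $\tau$, each with a graph on the agents. Below, the slot starts at time $t$, and $z=p^i-p^j$.

- **Near-miss graph.** Choose $\tau$ and $h=\tau^{3/2}$ so that $nh^{q-1}\tau\sqrt M=1$. Join $i$ and $j$ if $|\dot z(t)|\ge\sqrt M$ and $|z(t)+t^*\dot z(t)|\le h$ for some $t^*\in[\tau/4,\tau/2]$. Put $t_0=\tau/4$.
- **Collision graph.** Choose $\tau$ so that $ns^{q-1}\tau\sqrt M=1$. Join $i$ and $j$ if $|z(t)|\ge s$ and $|z|<s$ later in the slot. Put $t_0=0$.

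In either case, let $\mathsf m$ be the size of a maximum matching. Let $O$ be the number of agents with $|p^i(t+t_0)|>10\sqrt qD$. By (3), $\mathbb EO\le N/100$.

We use two published facts. First, the law of Brownian motion with an adapted drift $u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure [20]. Second, if $W$ is a product of $N$ laws, then any law $Q$ can be coupled with $W$ so that the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(Q\|W)/2}$. This is Marton's inequality [21], and for $N=1$ it is Pinsker's.

### B. Intermediate Lemmas

**Lemma 4** *(Encounters of Uncontrolled Agents):* There are constants $c_1\in(0,1]$ and $C_1$ with the following property. Suppose that $n\ell^q\ge C_1$ and $\tau\le M/2$. If the agents start a window from arbitrary fixed states and apply no control, then in every slot and for either graph,

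$$
\mathbb E\,\mathsf m\ge c_1\big(\tfrac34N-2\,\mathbb EO\big).
\tag{11}
$$

*Proof:* Let the window start at time zero. The position $p^i(t+t_0)$ is Gaussian with some mean $m_i$ and with standard deviation at least $c\ell$ in each direction. If $\ell\ge C_0D$ for a large constant $C_0$, then $\mathbb EO\ge N/2$ and (11) is trivial. Assume $\ell<C_0D$.

An agent with $|m_i|>10\sqrt qD$ contributes at least $1/2$ to $\mathbb EO$. Cover the ball of that radius by at most $C_2(D/\ell)^q$ cubes of side $\ell$. Among the agents whose means lie in the same cube, form disjoint groups of size $N_0=\lceil n\ell^q/(4C_2)\rceil$. For large $C_1$ we have $N_0\ge2$. At most $N/4$ agents are left over, so the groups contain at least $\frac34N-2\,\mathbb EO$ agents. It suffices to find, in expectation, $cN_0$ disjoint edges in each group.

Let $\mathcal V$ be generated by all velocities from time $t$ on, and put $\hat p_i=p^i(t)+t_0v^i(t)$. Given $\mathcal V$, the $\hat p_i$ are independent Gaussians with covariance $t^3I/12$ and means $m_i+(t/2+t_0)w^i(t)$.

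Call a pair in a group *eligible* if the following conditions hold:

- $|w^i(t)|$ and $|w^j(t)|$ are at most $C_3\sqrt M$;
- $|\dot z(t)|\ge\sqrt M$;
- $|\dot z-\dot z(t)|\le\sqrt M/2$ throughout the slot.

The second condition has probability at least $0.3$, since $\dot z(t)$ has covariance $2tI\succeq MI$. The first has probability at least $0.9$ for large $C_3$. The third is independent of both and has probability at least $c$. Thus eligibility is a $\mathcal V$-measurable event of probability at least $c$.

For each eligible pair there is a $\mathcal V$-measurable set $S_{ij}$ of volume at least $c/n$, contained in the ball of radius $2\ell$, such that $\hat p_i-\hat p_j\in S_{ij}$ implies an edge.

For the near-miss graph, take the cylinder of radius $h$ and length $\tau\sqrt M/4$ that extends from the origin in the direction $-\dot z(t)$.

For the collision graph, note that $\tau\sqrt M=\lambda$. The component of $z(t')-z(t)$ along $\dot z(t)$ increases and reaches $\lambda/2$ within the slot. Until then, this displacement has norm at most $3\lambda/2$. For the times $t'$ at which the component lies in $[\lambda/4,\lambda/2]$, take the open discs of radius $s$ that are orthogonal to $\dot z(t)$ and centered at $z(t)-z(t')$. Their union has volume $cs^{q-1}\lambda=c/n$. Its points have norm at least $\lambda/4\ge s$, as required.

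Shorten each $S_{ij}$ to volume $\beta/n$, for a small constant $\beta$, and *mark* an eligible pair if $\hat p_i-\hat p_j\in S_{ij}$. For an eligible pair, the conditional density of $\hat p_i-\hat p_j$ is at least $c\ell^{-q}$ on $S_{ij}$. Each pair is therefore marked with probability at least $c\beta/N_0$. Given $\mathcal V$, $\hat p_i$ and $\hat p_j$, the probability that another marked pair contains $i$ or $j$ is at most $2N_0\cdot C\beta/(n\ell^q)\le1/2$. Hence the expected number of isolated marked pairs in a group is at least $cN_0$. These pairs form a matching. ∎

**Lemma 5** *(Cheap Policies Retain the Encounters):* Every feasible policy, centralized or not, has $J\ge c\,\omega_D$. Moreover, there is $c_2>0$ such that if $n\ell^q\ge C_1$, $\tau\le M/2$ and $JM\le c_2$, then the lower limit of the average of $\mathbb E\,\mathsf m$ over slots is at least $c_1N/2$.

*Proof:* Let $\mathcal E$ be the expected value of $\frac12\sum_i\int|u^i|^2$ over a window. Condition on the past at the start of that window, and apply the two facts above. By Jensen's inequality, the controlled and uncontrolled paths can be coupled so that at most $\sqrt{N\mathcal E/2}$ of them differ in expectation. Changing one path changes each of $\mathsf m$ and $O$ by at most one. The long-run average of $\mathcal E$ is at most $NJM$.

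For the first claim, take $\ell=C_0D$ and evaluate $O$ at the end of the window. Its expectation is at least $N/2$ without control and at most $N/100$ with control. Hence $JM\ge c$.

For the second claim, apply the coupling to $\mathsf m+2c_1O$. By (11), the controlled system satisfies

$$
\mathbb E\,\mathsf m\ge\tfrac34c_1N-\tfrac1{50}c_1N-3\sqrt{N\mathcal E/2}.
$$

Average over the windows, use Jensen's inequality again, and take $c_2$ small. ∎

The next lemma is the only step of the lower bound that uses Assumption 1. It adapts the rectangle property of communication protocols [22]. For $\delta>0$, let $G_i$ be the event that agent $i$ sends no message in $(t,t+\tau]$ and has $\int_t^{t+\tau}|u^i|^2\le\delta^2$. Call $i$ *quiet* in the slot if $\mathbb P[G_i\mid\mathcal F_t]\ge1-\delta$.

**Lemma 6** *(Quiet Near Misses Cause Collisions):* There are constants $\delta>0$ and $V_0\ge8$ with the following property. Suppose that $M/\tau\ge V_0^2$ and $s\le h$. If two quiet agents are joined in the near-miss graph, then, given $\mathcal F_t$, they begin a collision in the slot with probability at least $c(s/h)^{q-1}$.

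*Proof:* Rescale so that the slot is $[0,1]$ and $h=1$. Then $s\le1$ and $V:=|\dot z(0)|\ge V_0$.

*Step 1: conditional independence.* Let $\mathcal H$ be generated by the past and by the entire noise of all agents other than $i$ and $j$. Run the policy with all messages of $i$ and $j$ in the slot suppressed. The messages of this modified run are $\mathcal H$-measurable. Let $\tilde G_i$ be the event that, in the modified run, agent $i$ never attempts to speak and its control has squared integral at most $\delta^2$. Define $\tilde G_j$ likewise.

The two runs agree until $i$ or $j$ first attempts to speak. Hence $G_i\cap G_j=\tilde G_i\cap\tilde G_j$, and the paths agree on this event. Given $\mathcal H$, the modified path of $i$ together with $\tilde G_i$ is independent of the modified path of $j$ together with $\tilde G_j$.

By Markov's inequality, with conditional probability at least $1/2$ we have $\mathbb P[G_i\cap G_j\mid\mathcal H]\ge1-4\delta$. Fix such an outcome. Switch off the modified control of $i$ as soon as its squared integral would exceed $\delta^2$. This changes nothing on $\tilde G_i$. By the entropy bound and Pinsker's inequality, the resulting path law is within $\delta/2$ of the uncontrolled law $W_i$ in total variation.

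Let $\mu_i$ be the sub-probability law of this path on the event that $\tilde G_i$ holds and $\sup|v^i-v^i(0)|\le V_0/4$. If $V_0$ is large in terms of $\delta$, then

$$
\mu_i(S)\ge W_i(S)-6\delta\quad\text{for every measurable set }S\text{ of paths}.
\tag{12}
$$

The same holds for $j$. The true conditional law of the two paths dominates $\mu_i\otimes\mu_j$.

*Step 2: overlap of the positions.* Let $t'\in[t^*,t^*+1/V]\subset[\frac14,1]$. The uncontrolled positions at time $t'$ have covariance $t'^3I/3$, and their means are at distance at most $2$. Both densities are therefore at least a constant $c_0$ on a common unit cube. Set $\delta=c_0/24$.

Split this cube into $k\le Cs^{-q}$ equal cubes of diameter less than $s$. Let $x_l$ and $y_l$ be the masses that $\mu_i$ and $\mu_j$ give to the position lying in the $l$-th cube. By (12), $\sum_l(c_0/k-x_l)_+\le6\delta$, and likewise for $y_l$. Hence $\sum_l\min(x_l,y_l)\ge c_0/2$, and the Cauchy–Schwarz inequality gives

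$$
(\mu_i\otimes\mu_j)\big[|z(t')|<s\big]\ge\sum_lx_ly_l\ge\frac{c_0^2}{4k}\ge cs^q .
$$

*Step 3: from contact time to probability.* By Step 2, the time spent in contact has integral at least $cs^q/V$ under $\mu_i\otimes\mu_j$. For all retained paths, the component of $z$ along $\dot z(0)$ increases at rate at least $V/2$. The time in contact is therefore at most $4s/V$. So the event of contact has measure at least $cs^{q-1}$. Finally, $|z(0)|\ge V/4-1\ge s$, so the collision begins within the slot. ∎

### C. Optimality Guarantees

**Theorem 1** *(Energy–Communication Trade-Off):* Consider Problem 1 under Assumption 2. For $\Lambda\ge1$, define

$$
\Phi_\Lambda=\min\Big\{\omega_a,\ \frac{\omega_\lambda^3}{\epsilon^2},\ \Lambda\omega_\lambda+\frac{\omega_a^{3q}}{R^{3q-1}}\Big\}.
$$

There are constants $c,C>0$, depending only on $q$, such that for all $N\ge1$, $R\in[0,\infty]$ and $\epsilon\ge0$,

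$$
c\,\sigma^2(\omega_D+\Phi_1)\le J^*(R,\epsilon)\le C\,\sigma^2(\omega_D+\Phi_\Lambda),\qquad\Lambda=\log^{2q}(1/\phi).
$$

For $\epsilon=0$, the upper bound is achieved by policies that almost surely have no collisions.

*Proof:* Take $\sigma=1$, so that $\omega_a^{3q}=n^2$ and $\omega_\lambda^3=\lambda^{-2}$.

*Lower bound.* By Lemma 5, it suffices to prove $J\ge c\,\Phi_1$. Put $M=B/\Phi_1$ for a large constant $B$. Suppose that a feasible policy has $JM\le c_3$, for a small constant $c_3\le c_2$. Since $M\omega_a\ge B$, we have $n\ell^q=(M\omega_a)^{3q/2}\ge C_1$. We claim that

$$
\mathsf C\ge c_4\sqrt M/\lambda,
\tag{13}
$$

with $c_4$ independent of $B$.

Suppose first that $M^{3/2}\ge2\lambda$. For the collision graph, $\tau=\lambda/\sqrt M\le M/2$. Lemma 5 gives $\mathsf C\ge c_1/(8\tau)$, which is (13).

Suppose next that $M^{3/2}<2\lambda$, so that $M\omega_\lambda<2$. The definition of $M$ then forces $R<\infty$ and $n^2M\ge(B-2)R^{3q-1}$. For the near-miss graph, $\tau=(n^2M)^{-1/(3q-1)}$. Therefore

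$$
R\tau\le(B-2)^{-1/(3q-1)},\qquad\frac M\tau=(M\omega_a)^{\frac{3q}{3q-1}}\ge B,\qquad\Big(\frac sh\Big)^{q-1}=\frac{\tau\sqrt M}\lambda\le1 .
$$

Lemmas 5 and 6 apply when $B\ge V_0^2$. The slots fill at least a quarter of the time. By Markov's inequality, the long-run average number of agents that are not quiet in a slot is at most

$$
\frac{4N\tau}{\delta}\Big(R+\frac{2J}{\delta^2}\Big).
$$

This is at most $c_1N/4$ for large $B$ and small $c_3$. On average, at least $c_1N/4$ matched pairs per slot then consist of two quiet agents. Lemma 6 gives $\mathsf C\ge c(s/h)^{q-1}/\tau$, which is again (13).

By (13), $\epsilon>0$ and $M\le\epsilon^2\lambda^2/c_4^2$. The definition of $M$ gives $M\ge B\epsilon^2\lambda^2$. For $B>c_4^{-2}$ this is a contradiction. Hence $J>c_3\Phi_1/B$.

*Upper bound.* Proposition 1 gives $J^*\le C\omega_a$. For $\epsilon>0$, Proposition 2 with $M=\min\{D^{2/3},c\,\epsilon^2\lambda^2\}$ gives $J^*\le C(\omega_D+\omega_\lambda^3/\epsilon^2)$. It remains to find a collision-free policy with message rate at most $R$ and power at most $C\Psi$, where

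$$
\Psi=B'\big(\omega_D+\Lambda\omega_\lambda+\omega_a^{3q}/R^{3q-1}\big)
$$

and $B'$ is a large constant. If $\omega_a/\Psi$ is below a large constant, Proposition 1 suffices. Otherwise, choose a large $M$ such that

$$
M^{1-1/q}(\log M)^{-4(q+1)/(3q)}=\omega_a/\Psi .
$$

Since $\omega_a/\Psi\le\omega_a/\omega_\lambda=\phi^{-2(q-1)/(3q)}$, we have $\log M\le C\log(1/\phi)$.

Use Remark 1 to choose units in which $n$ has the value in (7). In these units $\Psi=1/M$. The inequality $\omega_D\le\Psi$ gives $D\ge M^{3/2}$. The inequality $B'\Lambda\omega_\lambda\le\Psi$ gives

$$
s^{2(q-1)/3}\le\frac{(\log M)^{4(q+1)/3}}{B'\Lambda}\le1
$$

for large $B'$, because $4(q+1)/3\le2q$. Thus Proposition 3 applies, and its policy has $J\le C\Psi$. Finally, $B'n^2/R^{3q-1}\le1/M$, so its message rate is at most $C(B')^{-1/(3q-1)}R\le R$. ∎

**Corollary 1** *(Price of Silence):* Under Assumption 2, if $D\ge\lambda$, then

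$$
\frac{c\,\phi^{-2(q-1)/(3q)}}{\log^{2q}(1/\phi)}\le\frac{J^*(0,0)}{J^*(\infty,0)}\le C\,\phi^{-2(q-1)/(3q)} .
$$

*Proof:* We have $\omega_D\le\omega_\lambda\le\omega_a$ and $\omega_a/\omega_\lambda=\phi^{-2(q-1)/(3q)}$. Apply Theorem 1. ∎

**Corollary 2** *(Near-Optimality of Affine Own-State Feedback):* Under Assumption 2, let $R\le\omega_a$, $\epsilon>0$ and $\epsilon_0=(\omega_\lambda^3/\omega_a)^{1/2}$. Some silent affine policy is feasible for Problem 1 and has

$$
J\le C\log^{1/3}(e+\epsilon_0/\epsilon)\,J^*(R,\epsilon).
$$

*Proof:* With $\sigma=1$, Theorem 1 gives $J^*\ge c(\omega_D+\min\{\omega_a,\omega_\lambda^3/\epsilon^2\})$. If $M=\min\{D^{2/3},c\,\epsilon^2\lambda^2\}$ is at least $a^{2/3}$, the policy of Proposition 2 is within a constant factor of this bound. Otherwise $J^*\ge c\,\omega_a$. In that case take $M^3=a^2/b$ with $b=C\log(e+\epsilon_0/\epsilon)$. By (6), $\mathsf C\le C\epsilon_0e^{-b/16}\le\epsilon$ and $J\le Cb^{1/3}\omega_a$. ∎

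**Remark 3** *(Interpretation in 2D and 3D):* Take $\epsilon=0$ and $D\ge\lambda$. Up to constants and logarithms, the results read as follows.

| Quantity | 2D | 3D |
|---|---|---|
| Power in the intermediate regime, relative to silence | $(\omega_a/R)^{5}$ | $(\omega_a/R)^{8}$ |
| Silent power divided by centralized power | $\phi^{-1/3}$ | $\phi^{-4/9}$ |
| Value of $R/\omega_a$ needed to reach the centralized level | $\phi^{-1/15}$ | $\phi^{-1/18}$ |

At a fixed volume fraction, silence loses only a constant factor, however large the team. In dilute teams the loss is unbounded, but a message rate only moderately above $\omega_a$ recovers it, up to logarithms.

## VI. Conclusion

For confined noisy double integrators, this article determines the trade-off between long-run control power, message rate and collision rate, uniformly in the number of agents. It identifies a message rate below which coordination during planning alone is order-optimal, and a power law with exponent $3q-1$ above it.

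The constants have not been optimized, and the factor $\log^{2q}(1/\phi)$ at the centralized level remains a gap between the bounds. The constructions use unbounded controls and instantaneous, reliable messages. Bounded actuation, delays, obstacles and the individual finite-horizon targets of [1] are not covered and are natural subjects for further work.
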